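# Sharp rates for covariance freezing in subgradient ensemble Kalman inversion with polyhedral regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weissmann recently proposed subgradient ensemble Kalman inversion (SEKI), together with a hybrid variant that freezes the ensemble covariance after a burn-in phase. We determine how far the choice of step sizes can accelerate these schemes. We assume an injective linear forward model, a nonsingular initial covariance, a polyhedral regularizer and a nondegenerate minimizer. Steps are at most the inverse of the preconditioned smoothness constant after freezing, and a third of it before.

Let $\gamma$ be the relative defect of the frozen covariance as an inverse Hessian. In every dimension $d\ge3$ we construct an open set of $\ell_1$-regularized instances on which $n$ frozen iterations with the sign subgradient leave an objective gap of at least $c\gamma^2/n^2$, even if the steps are chosen with hindsight. A predetermined schedule matches this order on every instance of the class, up to an exponentially small term. Consequently, with a constant-step burn-in the optimal worst-case rate in $K$ iterations is $K^{-4}$. Without freezing, or after a burn-in with growing steps, the convergence can be made linear. To reach accuracy $\varepsilon$ at a linear rate, $\log_2\log(1/\varepsilon)+O(1)$ burn-in iterations are sufficient, and necessary on our examples.

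## 1 Introduction

Variational regularization recovers an unknown parameter from noisy data by solving
$$
\min_{x\in\mathbb R^d}\ \Phi_R(x):=\Phi(x)+R(x),
$$
where $\Phi$ measures the data misfit and $R$ expresses prior knowledge. Two common penalties, the $\ell_1$-norm and anisotropic total variation, are polyhedral. Near its minimizer the objective then typically grows linearly in some directions and quadratically in the others.

Ensemble Kalman inversion (EKI) replaces derivatives of the forward map by empirical covariances of $J$ particles. Weissmann [17] extended it to non-smooth $R$ by adding a subgradient taken at the ensemble mean. For the resulting explicit scheme, SEKI, with a constant step size and strongly convex $\Phi$, Theorem 4.4 of [17] states that the objective gap averaged over $K$ iterations is $O(\log K/K)$.

Each SEKI iteration costs $J$ forward evaluations. The experiments in [17] therefore freeze the covariance after $k_b$ iterations, after which an iteration costs one evaluation. Longer burn-in is observed to help in the tomography experiment. A theory of freezing, and a criterion for when to freeze, are left open. We study the following question.

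> *How fast can SEKI be made by the choice of step sizes alone, and how much of this speed is lost by freezing the covariance?*

One might expect an imperfect preconditioner to affect only the constant in a convergence bound. Here it changes the order. An explicit subgradient method oscillates across the kinks of $R$. If the preconditioner is a multiple of the inverse Hessian of $\Phi$, these oscillations do not affect the smooth directions near a nondegenerate minimizer, and linear convergence is possible. An arbitrarily small defect can transmit them as a one-sided bias. Short steps reduce the new bias but also slow the decay of the old one, and we show that no admissible step-size rule escapes this conflict.

### 1.1 Related work

EKI was formulated in [11], analyzed for linear models in [15], and combined with Tikhonov regularization in [3]. Its linear covariance dynamics are described spectrally in [2]. Chada and Tong [4] use polynomially growing step sizes and covariance inflation for smooth objectives, and a further acceleration strategy is studied in [13]. The use of growing steps below follows [4]. The fastest burn-in turns out to be the classical Newton–Schulz iteration [10, Chapter 8].

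For the subgradient method, geometrically decreasing steps give linear convergence at sharp minima, as shown by Shor [16] and Goffin [9]. We use this idea in the non-smooth directions. Under quadratic growth alone, Johnstone and Moulin [12] obtain squared distance $O(1/k)$. The standard $\Omega(1/k)$ lower bound uses a quadratic plus a polyhedral function, but it applies only while $k$ is below the dimension [1, Section 3.5]. Davis and Jiang [6] illustrate numerically that Polyak's step size remains slow beyond that range. They obtain local complexity $O(\log^3(1/\varepsilon))$ on a much broader class with a different method, based on Goldstein subgradients and line searches. Proximal gradient methods converge linearly on our problems, but they need the proximal map of $R$, which SEKI avoids.

The splitting into smooth and non-smooth directions is the $\mathcal{VU}$-decomposition of [14]. Davis, Drusvyatskiy and Jiang [5] analyze subgradient methods through the distance to an active manifold and an inexact gradient iteration along it, and our upper bound follows this pattern. That nondegeneracy is generic is known [7], and the step size mentioned in Remark 3.2 is due to Polyak [8]. We are not aware of an earlier lower bound for covariance freezing, or of a linear rate for SEKI. No theorem of [17] is used in our proofs.

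### 1.2 Contributions

We work with an injective linear model, a nonsingular initial covariance, a polyhedral regularizer and steps that are admissible in the sense of Definition 2.2. The first three items concern nondegenerate minimizers. Constants may depend on the instance. The defect $\gamma$ is defined in (3) and can be computed from the ensemble.

- **A lower bound for all admissible step sizes.** On an open set of $\ell_1$-regularized instances in any dimension $d\ge3$, with the sign subgradient, $n$ frozen iterations leave a gap of at least $c\gamma^2/(n+1)^2$ (Theorem 3.1). The instance does not depend on $n$, on $k_b$ or on the steps.
- **A matching upper bound and linear convergence.** An explicit schedule gives a gap $O(\gamma^2/n^2+e^{-cn})$ after freezing. Without freezing it gives $O(e^{-cn})$ (Theorem 4.1).
- **The optimal burn-in.** A constant-step burn-in has $\gamma\asymp1/(k_b+1)$ unless $\gamma$ vanishes initially. This leads to the optimal worst-case rate $K^{-4}$. With growing steps, the shortest burn-in that guarantees linear convergence to accuracy $\varepsilon$ has length $\log_2\log(1/\varepsilon)+O(1)$ (Corollary 4.3).
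- **Limits of linear convergence.** If either nondegeneracy or polyhedrality is dropped, there are examples on which unfrozen SEKI cannot beat $K^{-2}$ (Section 5).

**Outline.** Section 2 fixes the setting. Section 3 proves the lower bound, and Section 4 gives the upper bounds and their consequences for the burn-in. Section 5 contains further examples, and Section 6 concludes.

## 2 Mathematical setup

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|x\|_B^2=\langle x,B^{-1}x\rangle$ for $B\succ0$. The orthogonal projection onto a subspace $T$ is $P_T$, and $e_1,\dots,e_d$ is the standard basis. As in [17], the subgradient used for $\|\cdot\|_1$ is the componentwise sign, with $\operatorname{sign}(0)=0$. Our upper bounds hold for every choice of subgradients.

### 2.1 Inverse problem

Let $\Phi(x)=\frac12\|Ax-y\|_\Gamma^2$ and $S=A^\top\Gamma^{-1}A$. Let $C_0$ be the empirical covariance of the initial ensemble $x_0^{(1)},\dots,x_0^{(J)}\in\mathbb R^d$.

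**Assumption 2.1.** The matrices $S$ and $C_0$ are positive definite, and $R:\mathbb R^d\to\mathbb R$ is a maximum of finitely many affine functions.

Let $x_*$ be the minimizer of $\Phi_R$, and set
$$
g_*=-\nabla\Phi(x_*)\in\partial R(x_*),\qquad \Delta(x)=\Phi_R(x)-\Phi_R(x_*).
$$
We call $x_*$ *nondegenerate* if $g_*$ lies in the relative interior of $\partial R(x_*)$.

This holds for Lebesgue almost every $y$. Indeed, partition $\mathbb R^d$ into the finitely many sets $X$ on which the same affine pieces of $R$ are active. On $X$ the subdifferential is a fixed polytope $P$, and the affine hulls of $X$ and $P$ are orthogonal. A degenerate minimizer in $X$ forces $A^\top\Gamma^{-1}y$ into the sum of $SX$ and the relative boundary of $P$. This sum lies in finitely many hyperplanes, and $A^\top\Gamma^{-1}$ is onto. If $A$ includes a Tikhonov block, "almost every" refers to the augmented data vector.

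### 2.2 Hybrid SEKI with covariance freezing

Algorithm 1 of [17] updates the particles for $k<k_b$ by
$$
x_{k+1}^{(j)}=x_k^{(j)}-h_kC_k\big(\nabla\Phi(x_k^{(j)})+g_k\big),\qquad g_k\in\partial R(\bar x_k),
$$
where $\bar x_k$ and $C_k$ are the empirical mean and covariance. The product $C_k\nabla\Phi$ requires forward evaluations only. For $k\ge k_b$ one sets $C_k=C_{k_b}$ and updates just the mean. Thus
$$
\bar x_{k+1}=\bar x_k-h_kC_k\big(\nabla\Phi(\bar x_k)+g_k\big)\qquad(k\ge0), \tag{1}
$$
$$
C_{k+1}=(I-h_kC_kS)\,C_k\,(I-h_kSC_k)\qquad(k<k_b). \tag{2}
$$
The case $k_b=\infty$ is unfrozen SEKI. Define
$$
\Lambda_k=\lambda_{\max}(C_kS),\qquad \eta_k=h_k\Lambda_k,\qquad \gamma_k=1-\frac{\lambda_{\min}(C_kS)}{\lambda_{\max}(C_kS)}. \tag{3}
$$
We call $\eta_k$ the *relative step* and $\gamma_k$ the *defect*. The defect vanishes exactly when $C_k$ is a multiple of $S^{-1}$. The eigenvalues of $C_kS$ are the nonzero eigenvalues of the empirical covariance of the vectors $\Gamma^{-1/2}Ax_k^{(j)}$, so both quantities are observable.

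**Definition 2.2.** The steps are *admissible* if $0\le\eta_k\le\frac13$ for $k<k_b$ and $0\le\eta_k\le1$ for $k\ge k_b$.

The second condition is the usual bound by the inverse smoothness constant. The first is the range in which (2) always preserves the order of the eigenvalues of $C_kS$. The constant steps of [17, Theorem 4.4] satisfy $\eta_k\le\frac14$.

### 2.3 Normalized coordinates

Let $F$ be the lower triangular matrix with positive diagonal such that $F^\top F=S$. Put
$$
z_k=F(\bar x_k-x_*),\qquad \xi_k=F^{-\top}(g_k-g_*),\qquad B_k=\Lambda_k^{-1}FC_kF^\top,\qquad E_k=I-B_k.
$$
Then $E_k\succeq0$ and $\|E_k\|=\gamma_k$. The function
$$
\rho(z)=R(x_*+F^{-1}z)-R(x_*)-\langle g_*,F^{-1}z\rangle
$$
is polyhedral and nonnegative, with $\rho(0)=0$ and $\xi_k\in\partial\rho(z_k)$. In these variables,
$$
z_{k+1}=z_k-\eta_kB_k(z_k+\xi_k),\qquad \Delta(\bar x_k)=\tfrac12\|z_k\|^2+\rho(z_k),\qquad \langle\xi_k,z_k\rangle\ge\rho(z_k). \tag{4}
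$$
Let $M>0$ be a Lipschitz constant of $\rho$, and write
$$
\beta=1-\gamma_0,\qquad \pi_k=\prod_{i<k}(1-\eta_i),\qquad Z=\beta^{-1/2}\max\{\|z_0\|,M\}.
$$

## 3 A lower bound for covariance freezing

The following theorem is our main result.

**Theorem 3.1 (Lower bound).** *Let $d\ge3$, $J\ge d+1$, $\Gamma=I$ and $R=\|\cdot\|_1$, with $g_k=\operatorname{sign}(\bar x_k)$. There are $c>0$ and a nonempty open set*
$$
\mathcal U\subset\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^{d\cdot J}
$$
*of forward matrices, data and initial ensembles with the following properties. Every instance in $\mathcal U$ satisfies Assumption 2.1, has a nondegenerate minimizer and has $0<\gamma_0<\frac12$. For every such instance, all integers $k_b,n\ge0$ and every admissible sequence of steps,*
$$
\min_{k\le k_b+n}\|\bar x_k-x_*\|\ge\frac{c\,\gamma_{k_b}}{n+1},\qquad
\min_{k\le k_b+n}\Delta(\bar x_k)\ge\frac{c\,\gamma_{k_b}^2}{(n+1)^2}.
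$$

The proof has three ingredients.

- Lemma 3.3 controls the size and the direction of $E_k$ during the burn-in.
- Lemma 3.4 bounds the mean and shows that, during the burn-in, its smooth component is essentially multiplied by $\pi_k$.
- Lemma 3.5 constructs a Lyapunov function for two oscillating coordinates. It shows that their accumulated effect has a fixed sign, whatever the steps are.

**Remark 3.2.** The theorem holds for every admissible sequence, so it covers adaptive and randomized rules, and rules that know $x_*$. One example is Polyak's step in the frozen metric,
$$
\eta_k=\frac{\Delta(\bar x_k)}{\langle z_k+\xi_k,B_k(z_k+\xi_k)\rangle}.
$$
It is admissible because $\Delta(\bar x_k)\le\frac12\|z_k+\xi_k\|^2$ and $B_k\succeq\frac12I$ on $\mathcal U$. The theorem makes no claim about longer steps, or about averages or extrapolations of the iterates.

### 3.1 Sample covariance bounds

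**Lemma 3.3 (Decay of the defect).** *Let Assumption 2.1 hold and let the steps be admissible. Then $\beta I\preceq B_k\preceq B_{k+1}\preceq I$ for all $k$. For $k\le k_b$ we have $\Lambda_k=\pi_k^2\Lambda_0$, and the following hold.*

*(a) $\big(\frac34\gamma_0\big)^{2^k}\le\gamma_k\le\pi_k^2\gamma_0/\beta$.*

*(b) If $\gamma_0>0$, the matrices $E_k/\gamma_k$ are diagonal in a common orthonormal basis. In this basis an entry equal to $1$ stays equal to $1$, and the other entries do not increase.*

*(c) If $\gamma_0>0$ and the burn-in uses a constant step $h>0$, then $\gamma_k\asymp\pi_k^2\asymp1/(k+1)$, with constants independent of $k_b$.*

*(d) If the burn-in uses $h_k=(9/4)^k/(3\Lambda_0)$, which means $\eta_k=\frac13$, then $\gamma_k\le\gamma_0^{2^k}$.*

*Proof.* By (2), $FC_{k+1}F^\top=\Lambda_kB_k(I-\eta_kB_k)^2$. For $\eta\le\frac13$ the map $r\mapsto r(1-\eta r)^2$ is increasing on $[0,1]$. Hence $\Lambda_{k+1}=(1-\eta_k)^2\Lambda_k$ and $E_{k+1}=\phi(E_k)$, where
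$$
\phi(e)=1-(1-e)(1+se)^2=(1-2s)e+(2s-s^2)e^2+s^2e^3,\qquad s=\frac{\eta_k}{1-\eta_k}\in[0,\tfrac12].
$$
The three coefficients are nonnegative and sum to one. So on $(0,1]$ both $\phi(e)$ and $\phi(e)/e$ are nondecreasing, and
$$
\tfrac34e^2\le(1-s^2)e^2\le\phi(e)\le e.
$$
This gives $\gamma_{k+1}=\phi(\gamma_k)$, the monotonicity of $B_k$, part (b) and the lower bound in (a). For $s=\frac12$ we have $\phi(e)\le e^2$, which gives (d).

The function $\psi(r)=(1-\eta_kr)^{-2}-1$ is convex and vanishes at $0$, so $\psi(r)\le r\psi(1)$ on $[0,1]$. With $r_k=1-\gamma_k$ we obtain
$$
\frac1{r_{k+1}}-1=(1-\eta_k)^2\,\frac{1+\psi(r_k)}{r_k}-1\le(1-\eta_k)^2\Big(\frac1{r_k}-1\Big).
$$
Since $\gamma_k\le1/r_k-1$, the upper bound in (a) follows.

For constant $h$ we have $\eta_k=\pi_k^2\eta_0$ and $\eta_{k+1}=\eta_k(1-\eta_k)^2$. Thus $2\le\eta_{k+1}^{-1}-\eta_k^{-1}\le\frac{15}4$, and $\pi_k^2\asymp\eta_k\asymp1/(k+1)$. From $\phi(e)\ge(1-2s)e$ we get
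$$
\frac{\gamma_{k+1}}{\eta_{k+1}}\ge\frac{1-3\eta_k}{(1-\eta_k)^3}\,\frac{\gamma_k}{\eta_k}.
$$
For $k\ge1$ these factors are positive and equal to $1-O(k^{-2})$, so their infinite product is positive. Since $\gamma_1>0$, this and (a) prove (c). $\square$

In particular, prescribing the relative steps determines all $h_k$ in advance from the single number $\Lambda_0$. In case (d), the matrix $X$ of normalized ensemble deviations, with $XX^\top=B_k$, follows the Newton–Schulz iteration $X\mapsto\frac12(3I-XX^\top)X$.

### 3.2 Bounds on the ensemble mean

**Lemma 3.4 (Boundedness and smooth directions).** *In the setting of Lemma 3.3, the quantity $V_k=\|z_k\|_{B_k}^2$ satisfies*
$$
V_{k+1}\le(1-\beta\eta_k)V_k+\eta_k^2M^2,\qquad \|z_k\|^2\le V_k\le Z^2. \tag{5}
$$
*If $k_0\le k_1\le k_b$ and $T$ is a subspace with $P_T\xi_k=0$ for $k_0\le k<k_1$, then*
$$
\Big\|\frac{P_Tz_{k_1}}{\pi_{k_1}}-\frac{P_Tz_{k_0}}{\pi_{k_0}}\Big\|\le\frac{3Z\gamma_0}{\beta}. \tag{6}
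$$

*Proof.* Using $B_k\preceq B_{k+1}\preceq I$, $\eta_k\le1$ and $\langle z_k,\xi_k\rangle\ge0$, we find
$$
V_{k+1}\le V_k-2\eta_k\langle z_k,z_k+\xi_k\rangle+\eta_k^2\|z_k+\xi_k\|^2\le V_k-\eta_k\|z_k\|^2+\eta_k^2M^2.
$$
As $\|z_k\|^2\ge\beta V_k$, this is the recursion in (5). Induction gives $V_k\le\max\{V_0,M^2/\beta\}\le Z^2$.

For (6), write
$$
P_Tz_{k+1}=(1-\eta_k)P_Tz_k+\eta_kP_TE_k(z_k+\xi_k)
$$
and divide by $\pi_{k+1}\ge\frac23\pi_k$. By Lemma 3.3(a) and $\|z_k+\xi_k\|\le2Z$, the last term then has norm at most $3Z\gamma_0\beta^{-1}\eta_k\pi_k$. The numbers $\eta_k\pi_k=\pi_k-\pi_{k+1}$ sum to at most one. $\square$

### 3.3 A Lyapunov function for the oscillating coordinates

For $v=(v_1,v_2)\in\mathbb R^2$ define
$$
a=\operatorname{sign}(v_1)-\tfrac12,\qquad b=1-\operatorname{sign}(v_2),\qquad q(v)=(-a-b,\ a+2b). \tag{7}
$$
The first two coordinates of our examples will follow a small perturbation of the map $v\mapsto(1-\eta)v+\eta q(v)$.

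**Lemma 3.5 (One-sided bias).** *For every $D\ge1$ there are constants $c_0\in(0,1]$, $L_0>0$ and a function $W:\mathbb R^2\to\mathbb R$ with $W(0)=0$ such that*
$$
|W(v)-W(v')|\le L_0(\|v\|+\|v'\|)\,\|v-v'\|\qquad\text{for all }v,v', \tag{8}
$$
*and, whenever $\|v\|_1\le D$ and $0\le\eta\le1$,*
$$
W\big((1-\eta)v+\eta q(v)\big)-(1-\eta)W(v)+\eta v_2\ \ge\ c_0\,\eta\,(\eta+\|v\|_1). \tag{9}
$$

*Proof.* Write $v^+=(1-\eta)v+\eta q(v)$, and $\mathcal DG=G(v^+)-(1-\eta)G(v)$ for a function $G$. Set $\kappa=1/(56D)$ and $M_0=7+2D$.

*Step 1: A quadratic function for the half-plane $v_2>0$.* Let $Q(v)=2v_2^2-v_1^2$. For $i=1,2$,
$$
\mathcal D(v_i^2)=\eta^2q_i^2+\eta(1-\eta)(2q_iv_i-v_i^2). \tag{10}
$$
If $v_2>0$, then $q=(-a,a)$. Since $\frac12\le|a|\le\frac32$ and $2av_1\ge|v_1|$,
$$
\begin{aligned}
\mathcal DQ&=\eta^2a^2+\eta(1-\eta)\big(4av_2-2v_2^2+2av_1+v_1^2\big)\\
&\ge\tfrac14\eta^2+\eta(1-\eta)|v_1|-(6+2D)\eta v_2.
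\end{aligned}
$$
Moreover, $\frac18\eta^2+\eta(1-\eta)|v_1|\ge\eta|v_1|/(8D)$, because $|v_1|\le D$. Hence
$$
\mathcal DQ+M_0\eta v_2\ge7\kappa\,\eta(\eta+\|v\|_1)\qquad(v_2>0). \tag{11}
$$
On the other half-plane, (10) and $|q_i|\le6$ give a constant $K_0$, depending only on $D$, with
$$
\mathcal DQ+M_0\eta v_2\ge-K_0\,\eta(\eta+\|v\|_1)\qquad(v_2\le0). \tag{12}
$$

*Step 2: A steep but almost homogeneous function.* For $\nu>0$ let
$$
f(s)=\kappa\int_0^s\log(1+|t|/\nu)\,dt.
$$
This function is increasing. For $0<\lambda\le1$ and $x\ge0$ we have $0\le\log(1+x)-\log(1+\lambda x)\le\log(1/\lambda)$. A change of variables gives
$$
|f(\lambda s)-\lambda f(s)|\le\kappa|s|\lambda\log(1/\lambda)\le\kappa|s|(1-\lambda).
$$
Therefore, for every $\nu$ and all $\eta\in[0,1]$,
$$
f((1-\eta)s)-(1-\eta)f(s)\ge-\kappa\eta|s|. \tag{13}
$$
By concavity of the logarithm, $f'(t)\ge\Theta|t|$ for $|t|\le6D$, where $\Theta=\kappa\log(1+6D/\nu)/(6D)$. Also
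$$
\int_s^{s+\eta}|t|\,dt\ge\eta\max\{|s+\eta/2|,\ \eta/4\}\ge\tfrac17\eta(|s|+\eta).
$$
Hence
$$
f(s+\eta)-f(s)\ge\tfrac17\Theta\,\eta(|s|+\eta)\qquad(|s|\le5D). \tag{14}
$$
We fix $\nu$ so small that $\Theta\ge77D(K_0+7\kappa)$.

*Step 3: Combining the two functions.* Put
$$
w(v)=v_1+v_2,\qquad \tilde w(v)=\max\{5v_1+5v_2,\ 5v_1+4v_2\},\qquad G=f\circ w+f\circ\tilde w.
$$
Then $|w|\le\|v\|_1$ and $|\tilde w|\le5\|v\|_1$. From (7), $q_1+q_2=b$ and $5q_1+4q_2=3b-a$.

If $v_2>0$, then $b=0$ and $\tilde w(v)=5w(v)$. So $w(v^+)=(1-\eta)w(v)$ and $\tilde w(v^+)\ge(1-\eta)\tilde w(v)$. By (13),
$$
\mathcal DG\ge-6\kappa\eta\|v\|_1. \tag{15}
$$

If $v_2\le0$, then $b\ge1$ and $\tilde w(v)=5v_1+4v_2$. So
$$
w(v^+)\ge(1-\eta)w(v)+\eta,\qquad \tilde w(v^+)\ge(1-\eta)\tilde w(v)+\eta.
$$
In this case $v_2=5w-\tilde w$ and $v_1=w-v_2$, whence $\|v\|_1\le11(|w|+|\tilde w|)$. Now (13), (14) and $\|v\|_1\le D$ give
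$$
\begin{aligned}
\mathcal DG&\ge\frac\Theta7\,\eta\Big(\frac{1-\eta}{11}\|v\|_1+2\eta\Big)-6\kappa\eta\|v\|_1\\
&\ge\Big(\frac\Theta{77D}-6\kappa\Big)\eta(\eta+\|v\|_1)\ \ge\ (K_0+\kappa)\,\eta(\eta+\|v\|_1).
\end{aligned}\tag{16}
$$

Adding (11) to (15), and (12) to (16), proves (9) for $W=(Q+G)/M_0$ and $c_0=\kappa/M_0$. Finally, (8) follows from $|f'(s)|\le\kappa|s|/\nu$ and the Lipschitz continuity of $w$ and $\tilde w$. $\square$

### 3.4 Proof of Theorem 3.1

Fix $W$ and $c_0$ from Lemma 3.5 with $D=15\sqrt d$. Below, $\zeta>0$ is sufficiently small in terms of $d$. The constants implied by $O(\cdot)$ depend only on $d$, and in particular not on $k_b$ or on the steps.

*Step 1: The instances.* Let
$$
A_0x=(x_1,\ x_1+x_2,\ x_3,\dots,x_d),\qquad \omega=\tfrac1{\sqrt3}(-e_1+e_2+e_3).
$$
Let $\mathcal U$ consist of the instances that satisfy the following three conditions.

1. $\|A-A_0\|<\zeta$.
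2. $A^\top y=Sx_*+g_*$, where $x_*=(0,0,x_{*,3},\dots,x_{*,d})$ with $x_{*,i}>10\sqrt d$ for $i\ge3$, and $g_*=(\theta_1,\theta_2,1,\dots,1)$ with $|\theta_1-\frac12|<\zeta$ and $1-\zeta<\theta_2<1$.
3. $C_0\succ0$, $\ \|z_0-e_3\|<\zeta$, $\ 0<\gamma_0<\zeta$, and $\|E_0/\gamma_0-\omega\omega^\top\|<\zeta$.

By the second condition, $x_*$ is the minimizer and is nondegenerate. The map $(\theta_1,\theta_2,x_{*,3},\dots,x_{*,d})\mapsto y$ is an affine bijection that depends continuously on $A$, so $\mathcal U$ is open. It is nonempty because $J\ge d+1$ particles can realize any mean and any positive definite covariance.

We have $F=A_0+O(\zeta)$ and $\|F^{-1}\|\le2$. We may therefore take $M=4\sqrt d$, and then $Z\le5\sqrt d$. By (5), $\|\bar x_k-x_*\|\le10\sqrt d$, so the coordinates $3,\dots,d$ of $\bar x_k$ stay positive. Set
$$
N=\operatorname{span}(e_1,e_2),\qquad T=N^\perp.
$$
Then $g_k-g_*\in N$ for all $k$. Since $F^{-\top}$ is upper triangular, also $\xi_k\in N$.

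Let $v^k\in\mathbb R^2$ consist of the first two coordinates of $\bar x_k$. Then $\|v^k\|_1\le D$. Since $F$ is lower triangular,
$$
P_Nz_k=(v_1^k,\ v_1^k+v_2^k,\ 0,\dots,0)+O(\zeta\|v^k\|). \tag{17}
$$

*Step 2: The state at the freezing time.* Write $B=B_{k_b}$, $E=E_{k_b}$, $\gamma=\gamma_{k_b}$ and $\pi=\pi_{k_b}$. By Lemma 3.3(a), $0<\gamma\le2\zeta\pi^2$. All eigenvalues of $E_0/\gamma_0$ except the largest lie in $[0,\zeta)$. Lemma 3.3(b) thus gives $\|E/\gamma-E_0/\gamma_0\|\le\zeta$, and so
$$
\gamma^{-1}(B^{-1}-I)=\gamma^{-1}EB^{-1}=\omega\omega^\top+O(\zeta). \tag{18}
$$
The compression of this matrix to $T$ is $\frac13e_3e_3^\top+O(\zeta)$. It has a unit eigenvector $t\in T$ with $t=e_3+O(\zeta)$. Hence $P_TB^{-1}t=\alpha^{-1}t$ for some $\alpha\in[1-\gamma,1]$. For $k\ge k_b$ define
$$
u_k=\langle t,B^{-1}z_k\rangle,\qquad Y_k=\frac{3u_k}{\gamma}+W(v^k).
$$
By (6),
$$
P_Tz_{k_b}=\pi\,\big(e_3+O(\zeta)\big). \tag{19}
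$$
It follows that $u_{k_b}=\pi(1+O(\zeta))+O(\gamma)\ge\pi/2$. Therefore
$$
Y_{k_b}\ge\frac3{4\zeta}-O(1)\ge1.
$$

*Step 3: One frozen iteration.* Let $k\ge k_b$ and $\eta=\eta_k$. By the choice of $t$,
$$
u_k=\alpha^{-1}\langle t,z_k\rangle+\langle t,(B^{-1}-I)P_Nz_k\rangle.
$$
Since $\langle t,\xi_k\rangle=0$, the recursion (4) gives
$$
u_{k+1}=u_k-\eta\langle t,z_k\rangle=(1-\alpha\eta)u_k+\alpha\eta\,\langle t,(B^{-1}-I)P_Nz_k\rangle.
$$
Inserting (17) and (18), we obtain
$$
\frac{3u_{k+1}}\gamma=(1-\alpha\eta)\frac{3u_k}\gamma+\eta v_2^k+O(\zeta\eta\|v^k\|). \tag{20}
$$
In the original coordinates, (4) reads
$$
\bar x_{k+1}-x_*=(1-\eta)(\bar x_k-x_*)-\eta S^{-1}(g_k-g_*)+\eta F^{-1}E(z_k+\xi_k).
$$
Here $g_k-g_*=(a,-b,0,\dots,0)+O(\zeta)$, with $a,b$ given by (7) at $v^k$. The leading $2\times2$ block of $S^{-1}$ is $\begin{pmatrix}1&-1\\-1&2\end{pmatrix}+O(\zeta)$. Thus
$$
v^{k+1}=(1-\eta)v^k+\eta q(v^k)+O(\zeta\eta).
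$$
By (8), the error term changes $W$ by $O(\zeta\eta(\eta+\|v^k\|))$. Also $(1-\alpha)\eta|W(v^k)|=O(\zeta\eta\|v^k\|)$. Combining these estimates with (9) and (20) yields
$$
Y_{k+1}-(1-\alpha\eta)Y_k\ge\big(c_0-O(\zeta)\big)\,\eta\,(\eta+\|v^k\|_1)\ge c_1\eta^2,\qquad c_1:=c_0/2. \tag{21}
$$

*Step 4: Minimizing over the step size.* If $Y_k>0$, then (21) and $0\le\eta\le1$ imply
$$
Y_{k+1}\ge(1-\eta)^2Y_k+c_1\eta^2\ge\Big(\frac1{Y_k}+\frac1{c_1}\Big)^{-1}.
$$
The last step is the Cauchy–Schwarz inequality. By induction, $Y_{k_b+n}\ge c_1/(n+1)$.

On the other hand, $Y_k=O(\|z_k\|/\gamma)$ by the definition of $Y_k$, by (8) and by the boundedness of $v^k$. Hence $\|z_k\|\ge c\gamma/(n+1)$ for $k_b\le k\le k_b+n$. For $k<k_b$, apply this result with $k$ in place of $k_b$ and $n=0$, and use $\gamma_k\ge\gamma$. Both assertions follow from $\|z_k\|\le\|F\|\,\|\bar x_k-x_*\|$ and $\Delta(\bar x_k)\ge\frac12\|z_k\|^2$. $\square$

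**Remark 3.6.** By (19) and Lemma 3.3(c), unfrozen SEKI with an admissible constant step has $\Delta(\bar x_k)\ge c/(k+1)$ for every $k$ on these instances, with $c$ depending on the step. So the faster rates below cannot be obtained merely by replacing the averaged error of [17] with the error of the best iterate.

## 4 From polynomial to linear convergence

We now show that the lower bound is attained. For a horizon $n\ge1$, $m=\lfloor n/3\rfloor$ and $0<\delta\le\frac13$, define
$$
\tau_i=\begin{cases}
\delta, & 0\le i\le m,\\[2pt]
\dfrac{\delta}{1+\delta^2(i-m)}, & m\le i\le2m,\\[8pt]
(1-\delta)^{i-2m}\,\tau_{2m}, & 2m\le i\le n.
\end{cases}\tag{22}
$$
The first stage removes the initial error, the second reduces the bias caused by the defect, and the third damps the oscillation across the kinks. The sequence is nonincreasing, and
$$
\tau_{i+1}\ge(1-\delta)\tau_i\quad(i<n),\qquad \tau_{i+1}\ge(1-\delta\tau_i)\tau_i\quad(i<2m). \tag{23}
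$$

### 4.1 Convergence analysis

**Theorem 4.1 (Upper bounds).** *Let Assumption 2.1 hold and let $x_*$ be nondegenerate. There is $\delta_0>0$ such that for each $\delta\in(0,\delta_0]$ there are $c,c'>0$ for which the following hold for all $n\ge1$.*

*(a) After any admissible burn-in of any finite length $k_b$, the relative steps $\eta_{k_b+i}=\tau_i$, $0\le i<n$, give*
$$
\Delta(\bar x_{k_b+n})\le c'\Big(\frac{\gamma_{k_b}^2}{n^2}+e^{-cn}\Big).
$$

*(b) Unfrozen SEKI with $\eta_i=\tau_i$, that is, with $h_i=\tau_i\Lambda_0^{-1}\prod_{l<i}(1-\tau_l)^{-2}$, gives*
$$
\Delta(\bar x_n)\le c'e^{-cn}.
$$

*The constants depend on the initial ensemble only through a lower bound for $\beta$ and an upper bound for $\|z_0\|$. They do not depend on the burn-in.*

*Proof.* We index the iterates by $i=0,\dots,n$ from the start of the schedule. Steps 1 and 2 apply to both cases. Since $\Delta$ is bounded along the iterates by (5), we may assume that $m$ exceeds any given constant.

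*Step 1: Localization.* Let $N=\operatorname{span}\partial\rho(0)$ and $T=N^\perp$. Near $0$, the polyhedral function $\rho$ is the support function of $\partial\rho(0)$. By nondegeneracy, this set contains a ball of $N$ centered at $0$. Hence there are $\sigma>0$ and $0<r\le\sigma\beta/2$ with
$$
\partial\rho(z)\subset N,\qquad \sigma\|P_Nz\|\le\rho(z)\le M\|P_Nz\|\qquad(\|z\|\le r). \tag{24}
$$
Set $K_1=4Z^2/\beta$, $\sigma_1=\sigma\sqrt\beta$ and $\bar p=\max\{2K_1/\sigma_1,\sqrt{2K_1}\}$. We take
$$
\delta_0=\min\Big\{\frac13,\ \frac\beta2,\ \frac{\beta r^2}{2M^2},\ \frac{K_1}{2\bar p^2}\Big\}.
$$
By (5) and $\tau_i\le\delta$,
$$
V_i\le\delta M^2/\beta+(1-\beta\delta)^{\min\{i,m\}}Z^2.
$$
So there is $i_0$, independent of $n$, such that $\|z_i\|\le r$ for $i_0\le i\le n$, provided that $m\ge i_0$.

*Step 2: The non-smooth directions.* Let $v_i=P_Nz_i$, and let $H_i$ be the compression of $B_i$ to $N$. Then $\beta I\preceq H_i\preceq H_{i+1}\preceq I$. For $i\ge i_0$,
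$$
v_{i+1}=v_i-\tau_i(H_i\xi_i+P_NB_iz_i).
$$
By (4) and (24), $\langle v_i,\xi_i\rangle\ge\sigma\|v_i\|$. Also $\|H_i^{-1}P_NB_iz_i\|\le r/\beta\le\sigma/2$. Expanding the square gives
$$
\|v_{i+1}\|_{H_{i+1}}^2\le\|v_{i+1}\|_{H_i}^2\le\|v_i\|_{H_i}^2-\sigma\tau_i\|v_i\|+K_1\tau_i^2.
$$
The ratios $p_i=\|v_i\|_{H_i}/\tau_i$ therefore satisfy
$$
(\tau_{i+1}/\tau_i)^2\,p_{i+1}^2\le p_i^2-\sigma_1p_i+K_1. \tag{25}
$$
If $i<m$ and $p_i>\bar p$, then $p_{i+1}^2\le p_i^2-K_1$. Since $p_{i_0}^2\le Z^2/(\beta\delta^2)$, the sequence enters $[0,\bar p]$ by a time $i_1$ that is independent of $n$. We assume $m\ge i_1$.

On $[0,\bar p]$ the right side of (25) is convex in $p_i$, so it is at most
$$
\max\{K_1,\ \bar p^2-K_1\}=\bar p^2-K_1\le(1-\delta)^2\bar p^2.
$$
By (23), the sequence never leaves $[0,\bar p]$. Consequently
$$
\|v_i\|\le\bar p\,\tau_i\quad(i_1\le i\le n),\qquad \|v_n\|\le\bar p\,(1-\delta)^{n/3}. \tag{26}
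$$
By (24), $\Delta\le\frac12\|P_Tz_n\|^2+(Z+M)\|v_n\|$ at the final iterate. It remains to bound $P_Tz_n$.

*Step 3: The smooth directions after freezing.* Write $B=B_{k_b}$ and $\gamma=\gamma_{k_b}$. Let $G$ be the compression of $B^{-1}$ to $T$, so that $\beta I\preceq G^{-1}\preceq I$. Set
$$
u_i=P_TB^{-1}z_i=GP_Tz_i+P_T(B^{-1}-I)v_i.
$$
For $i\ge i_1$ we have $u_{i+1}=u_i-\tau_iP_Tz_i$. Using $\|B^{-1}-I\|\le\gamma/\beta$ and (26), we get
$$
\|u_{i+1}\|\le(1-\beta\tau_i)\|u_i\|+\tfrac12\beta\chi\tau_i^2,\qquad \chi:=2\bar p\gamma/\beta^2. \tag{27}
$$
For $i_1\le i<2m$, (23) and $\delta\le\beta/2$ turn this into
$$
\|u_{i+1}\|-\chi\tau_{i+1}\le(1-\beta\tau_i)\big(\|u_i\|-\chi\tau_i\big).
$$
Hence $\|u_{2m}\|\le\chi\tau_{2m}+(1-\beta\delta)^{m-i_1}Z/\beta$. In the last stage $\sum_{i\ge2m}\tau_i^2\le\tau_{2m}^2/\delta\le\tau_{2m}$, so (27) gives $\|u_n\|\le\|u_{2m}\|+\chi\tau_{2m}$. Finally, $\tau_{2m}\le1/(\delta^2m)$ and $\|P_Tz_n\|\le\|u_n\|+\|v_n\|/\beta$. This proves (a).

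*Step 4: The smooth directions without freezing.* By (24), we may apply (6) between the times $i_0$ and $n$. Since $\pi_n\le(1-\delta)^m$,
$$
\|P_Tz_n\|\le(1-\delta)^m\big((1-\delta)^{-i_0}Z+3Z/\beta\big).
$$
This proves (b). $\square$

The schedule (22) uses the horizon and a sufficiently small $\delta$. For the best iterate, neither needs to be known.

**Corollary 4.2 (A universal schedule).** *There is a single sequence $(\eta_k)\subset(0,\frac13]$ with the following property. For every instance that satisfies Assumption 2.1 and has a nondegenerate minimizer, unfrozen SEKI satisfies $\min_{k\le K}\Delta(\bar x_k)\le c'e^{-cK}$, with $c,c'>0$ depending on the instance.*

*Proof.* Concatenate schedules (22). The $l$-th has length $2^l$ and $\delta=2^{-j}/3$, where $2^j$ is the largest power of two dividing $l$. Since $B_k\succeq\beta I$ and $\|z_k\|\le Z$ throughout, Theorem 4.1(b) applies with the same constants to all blocks that share a sufficiently large $j$. Such blocks recur with period $2^{j+1}$. For large $K$, one of them is completed by time $K$ and has length at least $2^{-2^{j+1}}K/4$. $\square$

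### 4.2 Length of the burn-in

**Corollary 4.3 (Optimal rates).** *Consider admissible steps. In each item, the upper bound holds under the hypotheses of Theorem 4.1, and the lower bound holds on every instance of Theorem 3.1. Constants depend on the instance, and in (b) also on $h$.*

*(a) Without burn-in, the best gap attainable in $K$ iterations is of order $K^{-2}$.*

*(b) After a burn-in with a fixed constant step $h>0$, the best gap attainable in $n\ge1$ frozen iterations lies between*
$$
\frac{c}{(k_b+1)^2n^2}\qquad\text{and}\qquad\frac{c'}{(k_b+1)^2n^2}+c'e^{-cn}.
$$
*Optimizing over $k_b+n=K$ gives the order $K^{-4}$.*

*(c) For small $\varepsilon$, the gap $\varepsilon$ is reached with*
$$
k_b=\big\lceil\log_2\big(\beta^{-1}\log(1/\varepsilon)\big)\big\rceil
$$
*burn-in iterations with steps $h_k=(9/4)^k/(3\Lambda_0)$, followed by $O(\log(1/\varepsilon))$ frozen iterations. Conversely, reaching the gap $\varepsilon$ within $\varepsilon^{-1/4}$ frozen iterations requires $k_b\ge\log_2\log(1/\varepsilon)-O(1)$.*

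*Proof.* Parts (a) and (b) follow from Theorems 3.1 and 4.1(a) and Lemma 3.3(c). In (b), the order $K^{-4}$ is attained by $k_b=\lfloor K/2\rfloor$.

In (c), Lemma 3.3(d) gives $\gamma_{k_b}\le\exp(-\beta2^{k_b})\le\varepsilon$, and Theorem 4.1(a) applies. For the converse, Theorem 3.1 and Lemma 3.3(a) give
$$
c\,\big(\tfrac34\gamma_0\big)^{2^{k_b+1}}\le\varepsilon(n+1)^2\le4\varepsilon^{1/2}.
$$
Taking logarithms twice proves the claim. $\square$

This gives a freezing criterion of the kind asked for in the conclusion of [17]. For a target gap $\varepsilon$, it suffices to freeze once $\gamma_k\le\sqrt\varepsilon$, after which $O(\log(1/\varepsilon))$ single forward evaluations reach the target. On $\mathcal U$, the number $n$ of frozen iterations must satisfy $n+1\ge\sqrt c\,\gamma_{k_b}/\sqrt\varepsilon$. The threshold is therefore optimal up to a logarithmic factor.

**Remark 4.4.** Plain subgradient descent is the case $C_0=I$, $k_b=0$. The substitution $x=C_0^{1/2}x'$ turns an instance of $\mathcal U$ without burn-in into this case, with regularizer $\|C_0^{1/2}x'\|_1$. So for steps at most $1/\lambda_{\max}(S)$, the optimal worst-case rate of plain subgradient descent on our class of problems is also $K^{-2}$.

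## 5 Limits of linear convergence

In the following examples the defect is zero at all times, so the obstruction of Section 3 is absent. They show that the remaining hypotheses of Theorem 4.1(b) are needed, and that its linear order cannot be improved. The sign subgradient is used for the $\ell_1$-norm throughout.

### 5.1 A degenerate minimizer

**Proposition 5.1.** *Let $d=3$, $\Gamma=I$, $R=\|\cdot\|_1$, and*
$$
Ax=(x_1,\ x_1+x_2,\ x_3-x_1),\qquad A^\top y=(\tfrac12,1,1),\qquad C_0=S^{-1},\qquad \bar x_0=(0,1,1).
$$
*There is $c>0$ such that $\Delta(\bar x_k)\ge c/(k+1)^2$ for all $k$, all $k_b\le\infty$ and all admissible steps.*

*Proof.* Here $x_*=0$, $F=A$ and $B_k=I$. One iteration reads $z^+=(1-\eta)z-\eta\xi$, where
$$
\xi=(a+b_2-b_3,\ -b_2,\ -b_3),\qquad a=\operatorname{sign}(x_1)-\tfrac12,\qquad b_i=1-\operatorname{sign}(x_i).
$$
The coordinates $z_2,z_3$ stay nonnegative. Put $w=z_2+z_3$ and $Y=4w+\max\{|z_1|,w\}$.

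If $b_2+b_3\ge1$, then $w^+\ge(1-\eta)w+\eta$ and $|\xi_1|\le\frac72$. Hence $Y^+\ge(1-\eta)Y+\eta/2$.

Otherwise $x_2,x_3>0$, so $|z_1|\le w$ and $Y=5w$. Then $w^+=(1-\eta)w$ and $|z_1^+|\ge\eta/2-(1-\eta)w$.

In both cases $Y^+\ge\max\{(1-\eta)Y,\ \eta/2\}$, which implies $1/Y^+\le1/Y+2$. Initially $Y=10$. Since $Y=O(\|z\|)$, the claim follows from (4). $\square$

### 5.2 A regularizer with curvature

**Proposition 5.2.** *For every $d\ge3$ there is an instance with $S,C_0\succ0$, a nondegenerate minimizer and $R(x)=\|x\|_1+\frac12\langle x,Hx\rangle$, $H\succeq0$, on which unfrozen SEKI satisfies $\Delta(\bar x_k)\ge c/(k+1)^2$ for all $k$ and all admissible steps.*

*Proof.* Take an instance of $\mathcal U$ and put $S'=\lambda_{\min}(C_0S)\,C_0^{-1}\preceq S$. Keep the ensemble, and define a new instance by
$$
A'=(S')^{1/2},\qquad y'=(S')^{-1/2}A^\top y,\qquad H=S-S'.
$$
The objective changes only by a constant. Since $C_0S'$ is a multiple of $I$, the new covariances remain multiples of $C_0$ by (2). An unfrozen iteration with relative step $\eta'\le\frac13$ is therefore a frozen iteration of the original instance, with $k_b=0$ and relative step $\eta'/(1-\gamma_0)\le1$. Theorem 3.1 applies. $\square$

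If the quadratic penalty in this example is instead absorbed into an augmented forward map, Theorem 4.1(b) gives linear convergence for the same objective.

### 5.3 Superlinear convergence is impossible for predetermined steps

Let $d=1$, $A=\Gamma=1$, $R=|\cdot|$, $\bar x_0=2$ and $|y|<1$. Then $x_*=0$ is nondegenerate. For each horizon $n$, fix admissible steps that do not depend on $y$. We have
$$
\bar x_n=2\pi_n+(1-\pi_n)y-s,
$$
where $|s|\le1-\pi_n$ and $s$ takes at most $3^n$ values, one for each sequence of signs. If $\pi_n\ge\frac34$, then $\bar x_n\ge1$. Otherwise, the set of $y$ with $|\bar x_n|\le4^{-n}$ has measure at most $8(3/4)^n$. By the Borel–Cantelli lemma, for almost every $y\in(-1,1)$ we have $|\bar x_n|>4^{-n}$ for all large $n$.

## 6 Conclusion

For injective linear models with nonsingular initial covariance, polyhedral regularizers and nondegenerate minimizers, a change of step sizes makes the explicit SEKI scheme converge linearly. After freezing, the optimal worst-case gap over admissible steps is of order $\gamma^2/n^2$, up to an exponentially small term. The observable defect $\gamma$ thus determines when to freeze, and a burn-in with geometrically growing steps reduces it quadratically in each iteration.

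Several questions remain. Our constants depend on the instance, including its distance from degeneracy, and we have not tried to optimize them. The lower bound is proved on an open set of nearly degenerate instances and for admissible steps. We do not know the optimal frozen rate on a typical instance, or whether longer predetermined steps can improve the worst case. Singular $S$, as in the compressed sensing experiment of [17], and nonlinear forward models are not covered.
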